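# A short proof and a correction of a limit theorem for single-index regression with group testing data

Claude

*Autonomous unpublished manuscript*

## Summary

We consider the method of Delaigle, Hall & Wishart (2014) for choosing, by cross-validation, the index and bandwidth of a single-index estimator computed from pooled binary data. We derive its limit theory from Bernstein's inequality and a bound on the effect of deleting one group. The setting is theirs: bounded group sizes, a smooth link, a smooth compactly supported design density, and a search near the true index. The argument shows that their main theorem is false as printed, because trimming can bias the index estimator. We prove the theorem with the missing terms included, provided that the leading smoothing bias does not vanish and the search region is large enough. When the trimming satisfies an orthogonality condition, these terms vanish and all five original conclusions follow, with one exponent in the covariance matrix corrected.

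*Some key words:* Bandwidth; Cross-validation; Efron–Stein inequality; Group testing; Single-index model; Trimming.

## 1. Introduction

In group testing (Dorfman, 1943), specimens are pooled and the analyst learns only whether each pool contains a positive one. When covariates are recorded for individuals, the conditional probability of being positive can still be estimated. See Vansteelandt et al. (2000) for parametric methods, Delaigle & Meister (2011) for nonparametric methods, and Wang et al. (2014) for a semiparametric approach.

Delaigle et al. (2014) proposed a single-index estimator whose index and bandwidth minimise one cross-validation criterion. Their main result, Theorem 2, expands the criterion and describes the selected bandwidth, the selected index and two estimators of the link. That theorem is our subject. Their Theorem 1, on local polynomials, is neither used nor reproved here.

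The method goes back to Härdle et al. (1993), and was extended for ungrouped data by Delecroix et al. (2006) and Hristache et al. (2016). These authors split the criterion into a parametric part, a nonparametric part and a remainder. The remainder is controlled through moment calculations or inequalities for $U$-processes, and the nonparametric part through results such as those of Härdle & Marron (1985). Delaigle et al. (2014) describe the grouped case as much harder, since the members of a pool share a response. Their proof is in a supplement that we have not seen, and our comments refer to their main text.

We use one lemma in place of all these estimates. It states that, apart from an explicit linear term, deleting a group changes a cross-validation sum by no more than the error of the smoother. An inequality of Efron–Stein type then bounds the whole sum. The same calculation covers the squared errors, the cross terms and their derivatives in the index. No $U$-statistic is decomposed, no theorem on cross-validation is quoted, and dependence within pools needs no separate treatment.

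The tools are classical (Hájek, 1968; Burkholder, 1973; Efron & Stein, 1981; Boucheron et al., 2005). The idea of studying cross-validation through stability is also well established; see Bousquet & Elisseeff (2002), Austern & Zhou (2020) and Avelin & Viitasaari (2022).

The original statement cannot be proved as printed: §3·3 gives a counterexample. Its criterion is trimmed to a set of covariate values, which can destroy the orthogonality that separates the index from the bandwidth. The need for orthogonality is known, and Hristache et al. (2016) secure it by trimming on the index. Our Theorem 1 does not assume it, and Corollary 1 recovers the original conclusions when it holds.

## 2. Model and methodology

We observe $J$ independent groups $(Z_j,X_{1j},\ldots,X_{n_jj})$, where $Z_j=1$ if pool $j$ is negative and $Z_j=0$ otherwise. The $N=\sum_jn_j$ covariates are independent copies of a $d$-vector $X$ with density $f$, where $d\ge2$. For a unit vector $\beta_0$, put $T=\beta_0^{\rm T}X$ and $T_{ij}=\beta_0^{\rm T}X_{ij}$. The model is
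$$
E(Z_j\mid X_{1j},\ldots,X_{n_jj})=\prod_ig(T_{ij}),
$$
where $0\le g(T)\le1$ and $q_0=E\{g(T)\}\in(0,1)$. Thus $\epsilon_{ij}=Z_j-q_0^{n_j-1}g(T_{ij})$ satisfies $E(\epsilon_{ij}\mid X_{ij})=0$.

Let $\hat q$ maximise the likelihood of $Z_j\sim{\rm Be}(q^{n_j})$ $(j=1,\ldots,J)$. Given a kernel $K$, with $K_h=h^{-1}K(\cdot/h)$, and weight functions $\psi_j$, define
$$
\hat g_\beta(t\mid h)=\frac{\sum_j\psi_j(\hat q)Z_j\sum_iK_h(t-\beta^{\rm T}X_{ij})}{\sum_j\psi_j(\hat q)\hat q^{n_j-1}\sum_iK_h(t-\beta^{\rm T}X_{ij})},
$$
where $0/0=0$. A superscript $(-j)$ indicates that group $j$ is left out of the sums. Write $\hat g^0(t\mid h)$ for the version with $(\beta,\hat q)$ replaced by $(\beta_0,q_0)$.

Let $\sum_A$ denote summation over the $(i,j)$ for which $X_{ij}$ lies in a trimming set $A$. Given weight functions $\phi_j$, let $(\hat h,\hat\beta)$ be any minimiser, over a set $H_N\times B_N$, of
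$$
S_1(h,\beta)=\sum\nolimits_A\phi_j(\hat q)\{Z_j-\hat q^{n_j-1}\hat g^{(-j)}_\beta(\beta^{\rm T}X_{ij}\mid h)\}^2 .
$$
The link is estimated by $\hat g_{\hat\beta}(t\mid\hat h)$, or by its centralised bias version
$$
\hat g_{\rm CB}(t)=\hat q\,\hat g_{\hat\beta}(t\mid\hat h)\Big/\Big\{N^{-1}\sum_{i,j}\hat g_{\hat\beta}(t_{ij}\mid\hat h)\Big\}.
$$
Delaigle et al. (2014, equation 17) take $t_{ij}=T_{ij}$. We also treat the feasible choice $t_{ij}=\hat\beta^{\rm T}X_{ij}$.

## 3. Asymptotic properties

### 3·1. Assumptions and notation

Let $f_\beta$ be the density of $\beta^{\rm T}X$. Put $f_0=f_{\beta_0}$, $g_\beta(t)=E\{g(T)\mid\beta^{\rm T}X=t\}$, $m(t)=E(X\mid T=t)$, $\mu_2=\int s^2K(s)\,ds$ and $E_A(Y)=E\{I(X\in A)Y\}$. Define
$$
g_1(x)=g'(\beta_0^{\rm T}x)\{x-m(\beta_0^{\rm T}x)\},\qquad g_3=\mu_2(g'f_0'/f_0+g''/2).
$$
We assume that:

(C1) $f$ and $g$ are bounded and have two bounded, Hölder continuous derivatives, $f$ is compactly supported, and $A$ is the closure of a finite union of bounded open convex sets, on which $f$ is bounded away from zero;

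(C2) $K$ is a symmetric, compactly supported density whose derivative is Hölder continuous;

(C3) the $n_j$s are bounded, the proportion of groups of each size converges, and $\psi_j$ and $\phi_j$ are positive functions, determined by $n_j$, with two bounded derivatives;

(C4) $H_N=[N^{\eta_5-1/4},N^{-1/6-\eta_5}]$, and $B_N$ is a nonempty set of unit vectors within $O(N^{-1/4-\eta_6})$ of $\beta_0$, where $0<\eta_5\le1/24$ and $\eta_6>0$;

(C5) $\gamma_2=E_A\{g_3(T)^2\}>0$.

Conditions (C1)–(C4) are contained in the assumptions of Delaigle et al. (2014). Condition (C5) is implicit in their premise that the optimal bandwidth is of size $N^{-1/5}$.

The effect of trimming is described by
$$
u(t)=E\{I(X\in A)g_1(X)\mid T=t\},\quad \Gamma=E_A\{g_1(X)g_1(X)^{\rm T}\},\quad \zeta=\Gamma^+E\{u(T)g_3(T)\},
$$
where $+$ denotes the Moore–Penrose inverse. All values of $g_1$ lie in $\beta_0^\perp$. We show in §A·2 that $\Gamma$ is positive definite on $\beta_0^\perp$ and that $\gamma_3=\gamma_2-\zeta^{\rm T}\Gamma\zeta>0$.

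For results about the minimiser, the search region must contain its target:

(C6) $\eta_5<1/30$, and $B_N$ contains all unit vectors within $R_N$ of $\beta_0$, where $N^{2/5}R_N\to\infty$; if $u=0$, it suffices that $N^{1/2}R_N\to\infty$.

Some such condition is unavoidable, since (C4) allows $H_N=\{N^{-5/24}\}$ and $B_N=\{\beta_0\}$.

Put $w_j=\phi_j(q_0)q_0^{2(n_j-1)}$, $\omega=N^{-1}\sum_jn_jw_j$ and $\Sigma_0=(\lim\omega)\Gamma$, and define the oracle criteria
$$
S_2(\beta)=\sum\nolimits_A\phi_j(q_0)\{Z_j-q_0^{n_j-1}g_\beta(\beta^{\rm T}X_{ij})\}^2,\qquad
S_3(h)=\sum\nolimits_Aw_j\{\hat g^{0(-j)}(T_{ij}\mid h)-g(T_{ij})\}^2 .
$$
Let $h_0$ minimise $E_A[\{\hat g_{\beta_0}(T\mid h)-g(T)\}^2]$ over $H_N$, where $X$ is independent of the data. Under (C6), $N^{1/5}h_0$ has a positive limit $c_0$; see Step 4 in §A·4. Put
$$
h_*=(\gamma_2/\gamma_3)^{1/5}h_0,\qquad c_*=(\gamma_2/\gamma_3)^{1/5}c_0,\qquad g_4=g'\,\zeta^{\rm T}m,
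$$
$$
B(h)=\int u\,\{K_h*(f_0g)-g\,K_h*f_0\}\,dt .
$$

It remains to define the limiting covariance. Let
$$
\pi_j(q)=\psi_j(q)q^{n_j-1}\Big/\sum_kn_k\psi_k(q)q^{n_k-1},\qquad \nu_j=q_0^{-1}\Big\{n_j-\sum_kn_k^2\pi_k(q_0)\Big\},
$$
$$
v=E\{u(T)g(T)\}N^{-1}\sum_jn_jw_j\nu_j,\qquad \mathcal I=\sum_j\frac{n_j^2q_0^{n_j-1}}{1-q_0^{n_j}},\qquad W_0=\mathcal I^{-1}\sum_j\frac{n_j(Z_j-q_0^{n_j})}{1-q_0^{n_j}},
$$
$$
W_1=N^{-1}\sum\nolimits_A\phi_j(q_0)q_0^{n_j-1}g_1(X_{ij})\epsilon_{ij},\qquad W_2=\omega\sum_{i,j}\pi_j(q_0)q_0^{1-n_j}u(T_{ij})\epsilon_{ij},
$$
and $W=W_1-W_2-W_0v$. Each of $W_0$, $W_1$ and $W_2$ is a sum over groups of independent centred terms of size $O(N^{-1})$. By (C3), $\Sigma=\lim N\,{\rm cov}\{(\Sigma_0^+W,W_0)\}$ exists.

### 3·2. Main theorem

Write $\delta=\beta-\beta_0$ and $\rho=(Nh)^{-1/2}+h^2$. Let $\mathcal T$ be any set on which $f_0$ is bounded away from zero.

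**Theorem 1.** *If* (C1)–(C5) *hold, then* (i) *uniformly on $H_N\times B_N$,*
$$
S_1(h,\beta)=S_2(\beta)+S_3(h)+2Nh^2\delta^{\rm T}\Sigma_0\zeta+V_1+o_p(N\rho^2+N\|\delta\|^2)\tag{1}
$$
$$
\phantom{S_1(h,\beta)}=N\delta^{\rm T}\Sigma_0\delta+S_3(h)+2Nh^2\delta^{\rm T}\Sigma_0\zeta+V_2+o_p(N\rho^2+N\|\delta\|^2),\tag{2}
$$
*where $V_1$ and $V_2$ depend on neither $h$ nor $\beta$. If* (C6) *also holds, then*

(ii) *$N^{1/5}\hat h\to c_*$ and $N^{2/5}(\hat\beta-\beta_0)\to-c_*^2\zeta$ in probability;*

(iii) *$N^{1/2}\{\hat\beta-\beta_0+\Gamma^+B(\hat h),\ \hat q-q_0\}\to{\rm N}(0,\Sigma)$ in distribution;*

(iv) *$\hat g_{\hat\beta}(t\mid\hat h)=\hat g^0(t\mid h_*)+h_*^2g_4(t)+o_p(N^{-2/5})$, uniformly in $t\in\mathcal T$;*

(v) *uniformly in $t\in\mathcal T$,*
$$
\hat g_{\rm CB}(t)=\hat g_{\hat\beta}(t\mid\hat h)-q_0^{-1}g(t)h_*^2E\{g_3(T)+g_4(T)\}+o_p(N^{-2/5})
$$
*when $t_{ij}=T_{ij}$, and the same holds with $g_4(T)$ deleted when $t_{ij}=\hat\beta^{\rm T}X_{ij}$.*

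The remainder in (i) is too large to yield (iii). We obtain both from an expansion of the gradient of $S_1$.

### 3·3. Relation to the original statement

The next corollary lists the five conclusions of Theorem 2 of Delaigle et al. (2014). There, $v_0$ is a fixed vector whose value does not affect the first conclusion, $\Sigma_1=\lim N\,{\rm cov}(W_1)$ and $c_1=\lim N\,{\rm var}(W_0)$.

**Corollary 1.** *Assume* (C1)–(C6). *If $u=0$, then:*

(a) *uniformly on $H_N\times B_N$, with $R=N\{(Nh)^{-1}+h^4\}+N^{1/2}\|\delta\|+N\|\delta\|^2+1$,*
$$
\begin{aligned}S_1(h,\beta)&=S_2(\beta)+S_3(h)+2N(\hat q-q_0)\delta^{\rm T}v_0+V_1+o_p(R)\\&=N[\delta^{\rm T}\Sigma_0\delta-2\delta^{\rm T}\{W_1-(\hat q-q_0)v_0\}]+S_3(h)+V_2+o_p(R);\end{aligned}
$$

(b) *$N^{1/5}\hat h\to c_0$ in probability;*

(c) *$N^{1/2}(\hat\beta-\beta_0,\hat q-q_0)$ is asymptotically normal with zero mean and covariance ${\rm diag}(\Sigma_0^+\Sigma_1\Sigma_0^+,c_1)$;*

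(d) *$\hat g_{\hat\beta}(t\mid\hat h)=\hat g^0(t\mid h_0)+o_p(N^{-2/5})$, uniformly on $\mathcal T$;*

(e) *$\hat g_{\rm CB}(t)=\hat g^0(t\mid h_0)-q_0^{-1}g(t)h_0^2E\{g_3(T)\}+o_p(N^{-2/5})$, uniformly on $\mathcal T$.*

*Parts* (a), (b), (d) *and* (e) *hold under the weaker condition $\zeta=0$. If $\zeta\ne0$, then* (a) *and* (b) *are false, and $N^{1/2}\|\hat\beta-\beta_0\|\to\infty$ in probability.*

We have $u=0$ if, for example, $X$ is spherically symmetric and $A$ is a ball centred at the origin. When $u=0$, the original covariance is also block diagonal, but is printed with $\Sigma_0^{-1/2}$ where we have $\Sigma_0^+$. That exponent cannot be right: multiplying every $\phi_j$ by a constant changes the printed matrix and leaves $\hat\beta$ unchanged. Since $\Sigma_0\beta_0=0$, the inverse must also be taken on $\beta_0^\perp$.

*Example* 1. Let $d=2$ and $\beta_0=(1,0)^{\rm T}$. Let the components of $X$ be independent, with a smooth symmetric density that is supported on $[-1,1]$ and equals a positive constant on $[-1/2,1/2]$. Take $g(t)=(2+t)^2/10$ on $[-1,1]$, extended smoothly, and $A=[0,1/2]^2$. On $A$,
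$$
g_1(x)=\{0,(2+x_1)x_2/5\}^{\rm T},\qquad g_3=\mu_2/10,
$$
so $\zeta\neq0$. Take $\eta_5<1/30$, and let $B_N$ be the cap of radius $N^{-1/3}$. The assumptions of Delaigle et al. (2014) hold, but their first three conclusions fail, whatever the bounded group sizes. The smoother overestimates the convex function $g$, and cross-validation tilts $\beta$ to offset this error on $A$.

## A. Technical arguments

### A·1. Two inequalities

Following Erdős et al. (2013), write $U\prec U'$, or $U=O_\prec(U')$, if the following holds for all $c,C>0$: with probability $1-O(N^{-C})$, we have $|U|\le N^cU'$ simultaneously for all values of the indices and parameters involved. The constants $C$ and $\kappa>0$ may change from line to line. We use two elementary facts.

First, it suffices to prove such a bound at each fixed parameter value, with constants not depending on that value, provided that $U/U'$ is Hölder continuous with constant at most a power of $N$. This follows from a union bound over a grid of polynomial size. The sums to which we apply it have this continuity, by (C1)–(C3), on the event that their denominators are bounded below.

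Secondly, suppose that $|U|\le N^C$ and that $U'\ge N^{-C}$ is nonrandom. At a fixed parameter value, $U\prec U'$ is then equivalent to $\|U\|_p=O(N^cU')$ for all $p\ge1$ and $c>0$.

For independent variables with $|U_k|\le M$, Bernstein's inequality bounds ${\rm pr}\{|\sum(U_k-EU_k)|>x\}$ by $2\exp\{-x^2/(2\sum EU_k^2+4Mx/3)\}$. Hence
$$
\sum_k(U_k-EU_k)\prec\Big(\sum_kEU_k^2\Big)^{1/2}+M.\tag{A1}
$$

Next, let $F$ be a function of the groups, and let $F_k$ be any function of the groups other than the $k$th. For $p\ge2$,
$$
\|F-EF\|_p\le C_p\Big(\sum_k\|F-F_k\|_p^2\Big)^{1/2}.\tag{A2}
$$
Indeed, reveal the groups in order. The $k$th martingale difference $D_k$ of $F$ is also that of $F-F_k$, so $\|D_k\|_p\le2\|F-F_k\|_p$. Now use Burkholder's (1973) inequality, $\|\sum D_k\|_p\le C_p\|(\sum D_k^2)^{1/2}\|_p$, followed by Minkowski's inequality.

### A·2. The smoother

Put $a_\beta=f_\beta g_\beta$. In coordinates where $\beta_0=(1,0,\ldots,0)^{\rm T}$ and $\beta=(\beta_1,\beta_2^{\rm T})^{\rm T}$,
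$$
f_\beta(t)=\beta_1^{-1}\int f\{(t-\beta_2^{\rm T}y)/\beta_1,\,y\}\,dy,
$$
and $a_\beta$ has the same form with $g(x_1)f(x)$ in place of $f(x)$. So both have two bounded, Hölder continuous derivatives in $(t,\beta)$, for $\beta$ near $\beta_0$. The same is true of $g_\beta$ where $f_0$ is bounded away from zero, which includes $\beta_0^{\rm T}A$. Expanding $g_\beta(t)=E\{g(t-\delta^{\rm T}X)\mid\beta^{\rm T}X=t\}$ gives, at $\beta_0$,
$$
\nabla_\beta g_\beta(t)=-g'(t)m(t),\qquad\nabla_\beta\{g_\beta(\beta^{\rm T}x)\}=g_1(x).
$$

Suppose that $s\,g_3(\beta_0^{\rm T}x)+a^{\rm T}g_1(x)=0$ on $A$, with $a\perp\beta_0$. Differentiating in the direction $a$ gives $\|a\|^2g'(\beta_0^{\rm T}x)=0$ in the interior of $A$. By (C5), $g'$ does not vanish identically there, so $a=0$, and then $s=0$. Thus $\Gamma$ is positive definite on $\beta_0^\perp$, and $\gamma_3>0$.

We treat $\hat q$ as a free parameter $q$, and write $\theta=(\beta,q)$ and $\theta_0=(\beta_0,q_0)$. The parameters range over the convex set where $h\in H_N$, $\|\delta\|\le N^{-1/4}$ and $|q-q_0|\le N^{-2/5}$; here $\beta$ need not have unit length. On this set,
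$$
\rho\ge N^{-2/5},\qquad N^{-1/4}\le\rho/h\le2N^{-1/8}.\tag{A3}
$$
Define
$$
b_k(t)=\pi_k(q)\sum_lK_h(t-\beta^{\rm T}X_{lk}),\qquad\lambda(q)=\sum_kn_k\pi_k(q)(q_0/q)^{n_k-1},
$$
$$
r_k=b_k\,(q^{1-n_k}Z_k-\lambda g_\beta),\qquad\hat a=\sum_kq^{1-n_k}Z_kb_k,\qquad\hat b=\sum_kb_k,\qquad\hat r=\sum_kr_k.
$$
The estimator is $\hat a/\hat b=\lambda g_\beta+e$, where $e=\hat r/\hat b$. Omitting a group removes its terms from $\hat a$, $\hat b$ and $\hat r$, but does not change the $\pi_k$s or $\lambda$.

For a function $G$ of $(t,h,\theta)$, let $|G|_*=|G|+h\|\nabla G\|$, the gradient being taken in all variables. Since $|GG'|_*\le|G|_*|G'|_*$ and $|1/G|_*=|G|_*/G^2$, this quantity lets us bound functions and derivatives together. Finally, with $[-c_K,c_K]$ containing the support of $K$, put
$$
\chi_k(t)=\frac1{Nh}\sum_lI(|t-\beta^{\rm T}X_{lk}|\le c_Kh),\qquad
\sigma^2(t)=\frac{g(t)\int K^2}{f_0(t)}\,N\sum_kn_k\pi_k(q_0)^2\{q_0^{1-n_k}-g(t)\}.
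$$

**Lemma 1.** *Fix $\eta>0$. The first bound below holds uniformly in $t\in\mathbb R$, and the others uniformly where $f_0(t)\ge\eta$:*
$$
|\hat b-f_\beta|_*+|\hat a-\lambda a_\beta|_*\prec\rho,\tag{A4}
$$
$$
|e|_*\prec\rho,\qquad|e-\hat r/f_\beta|_*\prec\rho^2,\qquad|e-e^{(-k)}-r_k/f_\beta|_*\prec\rho\chi_k,\tag{A5}
$$
*and, at $\theta_0$,*
$$
E\hat r=h^2f_0g_3+O(N^{-\kappa}\rho),\qquad Ee^2=\sigma^2/(Nh)+h^4g_3^2+O(N^{-\kappa}\rho^2).\tag{A6}
$$
*All remain true if one group $j\ne k$ is omitted throughout.*

*Proof.* We have $|b_k|_*\le C\chi_k\le C/(Nh)$ and $E\chi_k\le C/N$. By (A1), $\hat a$ and $\hat b$ are within $O_\prec(\rho)$ of their means in $|\cdot|_*$. These means are $\lambda K_h*a_\beta$ and $K_h*f_\beta$. If $G(t,\beta)$ has bounded second derivatives, then $|K_h*G-G|_*\le Ch^2$, by Taylor's formula and the symmetry of $K$. This proves (A4). Omitting one or two groups changes $\hat a$ and $\hat b$ by only $O\{(Nh)^{-1}\}$.

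Since $\hat r=(\hat a-\lambda a_\beta)-\lambda g_\beta(\hat b-f_\beta)$, we have $|\hat r|_*\prec\rho$. Then (A5) follows from (A4), the bound $|r_k|_*\le C\chi_k$ and the identities
$$
e-\hat r/f_\beta=e\,(f_\beta-\hat b)/f_\beta,\qquad e-e^{(-k)}=(r_k-e^{(-k)}b_k)/\hat b .
$$

At $\theta_0$, we have $E\hat r=K_h*(f_0g)-g\,K_h*f_0=h^2f_0g_3+O(h^{2+\alpha})$, for a Hölder exponent $\alpha>0$. Products of distinct kernel terms within a group have expectation $O(1)$, so
$$
{\rm var}(r_k)=\pi_k^2\Big\{n_kh^{-1}f_0\,g\,(q_0^{1-n_k}-g)\int K^2+O(1)\Big\}.
$$
Summing gives ${\rm var}(\hat r)=f_0^2\sigma^2/(Nh)+O(N^{-1})$, with or without group $j$. Finally, $e$ is bounded and $e^2-\hat r^2/f_0^2\prec\rho^3$, which gives (A6). $\square$

Let $y$ be a bounded function vanishing where $f_0(\beta_0^{\rm T}x)<\eta$, and put $\bar y(t)=E\{y(X)\mid T=t\}$. At $\theta_0$ we have $\int|\bar yr_k|=O(N^{-1})$, so (A1) and (A6) give
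$$
\int\bar y\,\hat r\,dt=h^2E\{y(X)g_3(T)\}+O_\prec(N^{-\kappa}\rho).\tag{A7}
$$
In such integrals, $\hat r$ is always evaluated at $\theta_0$.

### A·3. Sums with one group left out

Write $e_{ij}=e^{(-j)}(\beta^{\rm T}X_{ij})$, and let $e^0_{ij}$ be its value at $\theta_0$. Let $D$ be the identity, or $h$ times the total derivative in a component of $\beta$. Let $z_j(q)$ be nonrandom, uniformly bounded and uniformly Lipschitz. Put $z_j=z_j(q_0)$ and $\bar z=N^{-1}\sum_jn_jz_j$.

**Lemma 2.** *For $y$ as above,*
$$
\sum_{i,j}z_j(q)\,y(X_{ij})\,\epsilon_{ij}\,De_{ij}\prec N^{1/2}\rho,\tag{A8}
$$
$$
\sum_{i,j}z_j\,y(X_{ij})\,e^0_{ij}=N\bar z\int\bar y\,\hat r\,dt+O_\prec(N\rho^2),\tag{A9}
$$
$$
\sum_{i,j}z_j\,y(X_{ij})(e^0_{ij})^2=N\bar z\,E\Big[y(X)\Big\{\frac{\sigma^2(T)}{Nh}+h^4g_3(T)^2\Big\}\Big]+O_\prec(N^{1-\kappa}\rho^2).\tag{A10}
$$

*Proof.* By §A·1 we may fix $(h,\theta)$. Each sum has the form
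$$
F=\sum_{i,j}(y_{ij}De_{ij}+y_{ij}'e_{ij}^2),
$$
where $y_{ij}$ and $y'_{ij}$ are bounded functions of group $j$ that vanish if $f_0(T_{ij})<\eta$. Let $F_k$ be the same sum with group $k$ removed from the outer sum and from every smoother.

In $F$ and $F_k$, replace each $e$ and $De$ by zero if its denominator is less than $\eta/4$. By (A4), this changes nothing outside an event of probability $O(N^{-C})$, for every $C$. It makes both sums polynomially bounded, and $De_{ij}$ still depends on group $j$ only through $X_{ij}$.

By (A5), applied with $\eta/2$ in place of $\eta$,
$$
F-F_k=\sum_{j\ne k}\sum_iy_{ij}\,D\{(r_k/f_\beta)(\beta^{\rm T}X_{ij})\}+O_\prec\Big\{\rho+\rho\sum_{j\ne k}\sum_i\chi_k(\beta^{\rm T}X_{ij})\Big\}.
$$
Condition on group $k$. Both sums over $j$ then have independent terms, bounded by $C/(Nh)$ and with absolute means $O(N^{-1})$. By (A1), the second is $O_\prec(1)$, and the first is $L_k+O_\prec(\rho)$, where $L_k$ is its conditional mean.

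Each $L_l$ depends on group $l$ alone. Hence $F-\sum_lL_l$ differs by $O_\prec(\rho)$ from $F_k-\sum_{l\ne k}L_l$, which does not involve group $k$. Inequality (A2) gives
$$
F-EF=\sum_k(L_k-EL_k)+O_\prec(N^{1/2}\rho).
$$

It remains to compute means, noting that $N^{1/2}\rho\le N^{9/10}\rho^2$. For (A8), $EF=0$ and $L_k=0$, because $E(\epsilon_{ij}\mid X_{ij})=0$. For (A10), $L_k=0$, and $EF$ is given by (A6). For (A9),
$$
\sum_kL_k=\sum_k(N\bar z-n_kz_k)\int\bar y\,r_k\,dt=N\bar z\int\bar y\,\hat r\,dt+O(1),
$$
and, by (A5),
$$
EF-\sum_kEL_k=\sum_{i,j}E\big[y_{ij}\{e^0_{ij}-\hat r^{(-j)}(T_{ij})/f_0(T_{ij})\}\big]\prec N\rho^2.\qquad\square
$$

### A·4. Proof of Theorem 1

*Step* 1: *The estimator $\hat q$.* The likelihood equation is
$$
G(q)\equiv\sum_jn_j(1-Z_j)/(1-q^{n_j})=N,
$$
and $G$ is nondecreasing. We have $G(q_0)=N-\mathcal IW_0$ and $G''=O(N)$ near $q_0$. By (A1), $W_0\prec N^{-1/2}$ and $G'(q_0)=\mathcal I+O_\prec(N^{1/2})$, where $\mathcal I\asymp N$. Therefore
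$$
\hat q-q_0=W_0+O_\prec(N^{-1}).\tag{A11}
$$
The equation also gives $\hat q\ge1/N$ unless every $Z_j$ is zero. So $\hat g_\beta$ is always bounded by a power of $N$.

*Step* 2: *The criterion and its gradient.* From now on, $\nabla$ is the gradient in $\beta$. At $q=\hat q$ we have $S_1=\sum_A\phi_j(q)(\epsilon_{ij}-p_{ij})^2$, where
$$
p_{ij}=d_{ij}+q^{n_j-1}e_{ij},\qquad d_{ij}=q^{n_j-1}\lambda(q)g_\beta(\beta^{\rm T}X_{ij})-q_0^{n_j-1}g(T_{ij}).
$$
The derivative of $q^{n_j-1}\lambda(q)$ at $q_0$ is $q_0^{n_j-1}\nu_j$. Taylor's formula, (A3) and (A5) thus give, at $q=\hat q$,
$$
\begin{aligned}p_{ij}&=q_0^{n_j-1}\{e^0_{ij}+\delta^{\rm T}g_1(X_{ij})+(\hat q-q_0)\nu_jg(T_{ij})\}+O_\prec\{(\|\delta\|+N^{-1/2})\rho/h\},\\ \nabla p_{ij}&=q_0^{n_j-1}g_1(X_{ij})+O_\prec(\rho/h).\end{aligned}\tag{A12}
$$

For the terms linear in $\epsilon_{ij}$, apply (A8) to the part involving $e_{ij}$, and (A1) to the part involving $d_{ij}$. Here $d_{ij}=O(N^{-2/5})$ if $\delta=0$, while
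$$
\phi_j(q)\nabla d_{ij}=\phi_j(q_0)q_0^{n_j-1}g_1(X_{ij})+O(N^{-1/4}).
$$
We obtain, uniformly in $q$ and hence at $\hat q$,
$$
\sum\nolimits_A\phi_j(q)\epsilon_{ij}\,p_{ij}\big|_{\delta=0}\prec N^{1/2}\rho,\qquad\sum\nolimits_A\phi_j(q)\epsilon_{ij}\nabla p_{ij}=NW_1+O_\prec(N^{1/2}\rho/h).
$$

Insert (A12) in the remaining sums, $\sum_A\phi_jp_{ij}^2$ at $\delta=0$ and $\sum_A\phi_jp_{ij}\nabla p_{ij}$. In the latter, use (A9) for the term in $e^0_{ij}$ and (A1) for the other two. With $V_2=\sum_A\phi_j(\hat q)\epsilon_{ij}^2$, this yields
$$
S_1(h,\beta_0)=V_2+S_3(h)+O_\prec(N^{1/2}\rho),\tag{A13}
$$
$$
(2N)^{-1}\nabla S_1(h,\beta)=\omega\Gamma\delta-U(h)+O_\prec\{(\rho+\|\delta\|)\rho/h\},\tag{A14}
$$
where
$$
U(h)=W_1-(\hat q-q_0)v-\omega\int u\,\hat r\,dt .
$$

*Step* 3: *Part* (i). By (A7), $U(h)=-\omega h^2\Gamma\zeta+O_\prec(N^{-\kappa}\rho)$. Integrate (A14) along the segment from $\beta_0$ to $\beta$, and add (A13):
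$$
S_1(h,\beta)=V_2+S_3(h)+N\omega(\delta^{\rm T}\Gamma\delta+2h^2\delta^{\rm T}\Gamma\zeta)+O_\prec\{N^{1-\kappa}(\rho^2+\|\delta\|^2)\}.\tag{A15}
$$
This gives (2). The same calculation, with $q=q_0$ and $e_{ij}$ replaced by zero, gives $S_2(\beta)=S_2(\beta_0)+N\omega\delta^{\rm T}\Gamma\delta$ up to the same remainder. Hence (1) holds with $V_1=V_2-S_2(\beta_0)$.

*Step* 4: *Part* (ii). Put $\gamma_1=E_A\{\sigma^2(T)\}$. This has a positive limit, since $g'\ne0$, and hence $0<g<1$, on an open subset of $\beta_0^{\rm T}A$. Define
$$
Q(h,\delta)=\frac{\gamma_1}{Nh}+\gamma_3h^4+(\delta+h^2\zeta)^{\rm T}\Gamma(\delta+h^2\zeta).
$$
For unit vectors $\beta$ we have $\delta=P\delta-\|\delta\|^2\beta_0/2$, where $P$ projects onto $\beta_0^\perp$. So $Q\asymp\rho^2+\|\delta\|^2$, and (A10) and (A15) give
$$
S_1(h,\beta)-V_2=N\omega\,Q(h,\delta)\{1+O_\prec(N^{-\kappa})\}.
$$

Let $h_1=\{\gamma_1/(4\gamma_3N)\}^{1/5}$ and $x=h/h_1$. Then
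$$
\gamma_1/(Nh)+\gamma_3h^4=\gamma_3h_1^4(4/x+x^4)\ge\gamma_3h_1^4\{5+3(x-1)^2\}.\tag{A16}
$$
The minimum $5\gamma_3h_1^4$ of $Q$ is attained at $h=h_1$ and $P\delta=-h_1^2\zeta$. By (C6), this point belongs to the search region. Comparing it with $(\hat h,\hat\beta)$, and writing $\hat\delta=\hat\beta-\beta_0$, we find that
$$
\hat h/h_1-1\prec N^{-\kappa},\qquad\hat\delta+h_1^2\zeta\prec N^{-2/5-\kappa}.\tag{A17}
$$

Next, $\hat g_{\beta_0}(t\mid h)=\hat g^0(t\mid h)+O_\prec(N^{-1/2})$ on $\beta_0^{\rm T}A$, by (A5) and (A11). Together with (A6) and the polynomial bound in Step 1, this shows that the risk defining $h_0$ equals $Q(h,0)\{1+O(N^{-\kappa})\}$, uniformly on $H_N$. Using (A16) with $\gamma_2$ in place of $\gamma_3$, we get
$$
h_0=\{\gamma_1/(4\gamma_2N)\}^{1/5}\{1+O(N^{-\kappa})\}.
$$
Thus $c_0$ exists, and (A17) holds with $h_*$ in place of $h_1$. This proves (ii).

*Step* 5: *Part* (iii). The integral in $U(h)$ is
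$$
\int u\,\hat r\,dt=\sum_{l,k}\pi_k(q_0)\big[q_0^{1-n_k}Z_k(K_h*u)(T_{lk})-\{K_h*(ug)\}(T_{lk})\big],
$$
and has mean $B(h)$. Replacing $K_h*u$ and $K_h*(ug)$ by $u$ and $ug$ turns it into $W_2/\omega$, which has mean zero.

The function $u(t)$ is the integral of a Lipschitz function over the section $\{x\in A:\beta_0^{\rm T}x=t\}$, and every line meets $A$ in a bounded number of intervals. So $u$ is bounded and $\int\|u(t+s)-u(t)\|\,dt=O(|s|)$, and likewise for $ug$. The squared $L^2$ errors of the two replacements are therefore $O(h)$. By (A1) and (A11),
$$
U(h)=W-\omega B(h)+O_\prec\{(h/N)^{1/2}\}.
$$

At $h=\hat h$, and along the segment from $\beta_0$ to $\hat\beta$, the remainder in (A14) is $O_\prec(N^{-3/5})$, by (A17). We claim that $\hat\delta=o_p(R_N)$. If $N^{2/5}R_N\to\infty$, this follows from (ii). If $u=0$, then $U(h)=W_1$. Integrating (A14), and using $S_1(\hat h,\hat\beta)\le S_1(\hat h,\beta_0)$, then gives
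$$
\omega\,\hat\delta^{\rm T}\Gamma\hat\delta\le2\hat\delta^{\rm T}W_1+\|\hat\delta\|\,o_p(N^{-1/2}),
$$
so $\hat\delta=O_p(N^{-1/2})$, and the claim again follows.

With probability tending to one, $\hat\beta$ is thus a local minimiser on the sphere, and $\nabla S_1(\hat h,\hat\beta)$ is a multiple of $\hat\beta$. The main term of (A14) is orthogonal to $\beta_0$. Taking the inner product with $\beta_0$ shows that the multiple is $o_p(N^{1/2})$. Hence $\omega\Gamma\hat\delta=U(\hat h)+o_p(N^{-1/2})$. Since $\hat\delta-P\hat\delta=O_p(N^{-4/5})$,
$$
\hat\delta+\Gamma^+B(\hat h)=\Sigma_0^+W+o_p(N^{-1/2}).
$$
Part (iii) follows from (A11) and the Lindeberg central limit theorem.

*Step* 6: *Part* (iv). By (A17), the distance from $(h_*,\theta_0)$ to $(\hat h,\hat\beta,\hat q)$ is $O_\prec(N^{-1/5-\kappa})$. On the segment joining them, the full gradient of $e$ is $O_\prec(N^{-1/5})$, by (A5). So $e(t)$ changes by $o_p(N^{-2/5})$, uniformly on $\mathcal T$. Moreover,
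$$
\lambda(\hat q)g_{\hat\beta}(t)=g(t)-g'(t)\hat\delta^{\rm T}m(t)+O_\prec(N^{-1/2})=g(t)+h_*^2g_4(t)+o_p(N^{-2/5}).
$$
Since $\hat g^0=g+e$ at $\theta_0$, this proves (iv).

*Step* 7: *Part* (v). Put $\Delta_{ij}=\hat g_{\hat\beta}(t_{ij}\mid\hat h)-g(T_{ij})$ and fix $\eta>0$. Suppose first that $t_{ij}=T_{ij}$. Where $f_0(T_{ij})\ge\eta$, Step 6 and (A5) give, uniformly,
$$
\Delta_{ij}=e^0_{ij}+h_*^2g_4(T_{ij})+o_p(N^{-2/5}),
$$
with $e^0_{ij}$ computed at $h_*$. By (A9), (A7) and the law of large numbers, these terms contribute
$$
h_*^2E[I\{f_0(T)\ge\eta\}\{g_3(T)+g_4(T)\}]+o_p(N^{-2/5})\tag{A18}
$$
to $N^{-1}\sum\Delta_{ij}$. If $t_{ij}=\hat\beta^{\rm T}X_{ij}$, the same argument applies with $-\zeta^{\rm T}g_1(X_{ij})$ in place of $g_4(T_{ij})$. That term has mean zero given $T_{ij}$, and so drops out.

For the other terms, let $M_{ij}$ be the value of $|\hat a-f_0g|+|\hat b-f_0|$ at $(T_{ij},h_*,\theta_0)$. The bias and variance bounds used for (A4) give $E(M_{ij}\mid X_{ij})\le CN^{-2/5}$. By (A4) and (A17), moving to $(t_{ij},\hat h,\hat\beta,\hat q)$ changes $\hat a$ and $\hat b$ by $O_p(N^{-2/5})$, uniformly in $i$ and $j$.

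Now $\hat g_{\hat\beta}\le\max_k\hat q^{1-n_k}$, and $\hat a=\hat g_{\hat\beta}\hat b$ even when $\hat b=0$. Consequently
$$
f_0(T_{ij})|\Delta_{ij}|\le O_p(1)\,(M_{ij}+N^{-2/5}),
$$
where the $O_p(1)$ factor does not depend on $i$, $j$ or $\eta$. Also,
$$
E\big[I\{f_0(T_{ij})<\eta\}(M_{ij}+N^{-2/5})/f_0(T_{ij})\big]\le CN^{-2/5}\int I\{0<f_0(t)<\eta\}\,dt.
$$
The last integral tends to zero with $\eta$, because $f_0$ has bounded support. Apply Markov's inequality and let $\eta\downarrow0$ in (A18), noting that $f_0g_3$ and $f_0g_4$ are integrable.

Since $N^{-1}\sum g(T_{ij})$ and $\hat q$ both equal $q_0+O_p(N^{-1/2})$, the denominator of $\hat g_{\rm CB}$ is
$$
\hat q+h_*^2E\{g_3(T)+g_4(T)\}+o_p(N^{-2/5}),
$$
with $g_4(T)$ deleted in the feasible case. Finally, $\hat g_{\hat\beta}(t\mid\hat h)=g(t)+o_p(1)$ uniformly on $\mathcal T$, and (v) follows. $\square$

### A·5. Proof of Corollary 1

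The terms $N\delta^{\rm T}W_1$ and $N(\hat q-q_0)\delta^{\rm T}v_0$ are $O_p(N^{1/2}\|\delta\|)$. By (A3),
$$
N^{1/2}\|\delta\|\le N^{9/10}\rho\|\delta\|=o(N\rho^2+N\|\delta\|^2).
$$
These terms may therefore be added to (1) and (2), and $R\asymp N\rho^2+N\|\delta\|^2$. If $\zeta=0$, then $h_*=h_0$ and $g_4=0$, so (a), (b), (d) and (e) follow from Theorem 1.

If $u=0$, then $\zeta$, $B(h)$, $v$ and $W_2$ all vanish. Moreover ${\rm cov}(W_1,W_0)=0$, because $E(\epsilon_{ij}Z_j\mid X_{ij})$ is a function of $T_{ij}$. This gives (c).

If $\zeta\ne0$, then $c_*>c_0$, and Theorem 1(ii) shows that (b) fails and that $N^{1/2}\|\hat\delta\|$ diverges. For (a), take $h=N^{-1/5}$ and compare $\delta=0$ with $P\delta=N^{-2/5}\zeta$. The term $2Nh^2\delta^{\rm T}\Sigma_0\zeta$ changes by $2N^{1/5}\zeta^{\rm T}\Sigma_0\zeta$, whereas all remainders are $o_p(N^{1/5})$. So (a) is incompatible with (1) and (2). $\square$
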